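\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage{stmaryrd}

\newcommand{\lra}{\longrightarrow}
\newcommand{\ra}{\rightarrow}
\newcommand{\redn}{\rightarrow_-^*}
\newcommand{\redp}{\rightarrow_+^*}
\newcommand{\eps}{\varepsilon}
\newcommand{\dfa}{\dot{\forall}}
\newcommand{\dvee}{\mathbin{\dot{\vee}}}
\newcommand{\dneg}{\dot{\neg}}
\newcommand{\Null}{\mathit{Null}}
\newcommand{\Pred}{\mathit{Pred}}
\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\HOL}{\mathit{HOL}}
\newcommand{\HOLpm}{\mathit{HOL}^{\pm}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}

\begin{document}
\title{A Common Model for Simple Type Theory\\ and its Clausal Presentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\section{Introduction}

In Deduction modulo, a theory is given by rewrite rules that may be used
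at any step of a proof. Simple Type Theory is such a theory, known as
$\HOL$ \cite{DHK}. In {\em Polarized deduction modulo} \cite{stacs}, each
rule also carries a sign: a rule $P \lra A$ stands for $P \Rightarrow A$
if it is negative, and for $A \Rightarrow P$ if it is positive.

Dowek \cite{clausal} used these signs, together with Skolem symbols $H_T$,
to define a variant $\HOLpm$ of $\HOL$ whose rules preserve clausal form.
He proved that, for sequents without the symbols $H_T$, four notions
coincide: provability in $\HOL$ and in $\HOLpm$, with and without the cut
rule. His proof has three independent parts. To pass from $\HOLpm$ to
$\HOL$, rules are turned into axioms, by means of the completeness
theorem, a quotient of models and a conservative addition of equality,
and Skolem's theorem is applied. Cut elimination for $\HOL$ is then taken
from the literature. Finally, cut free proofs are translated from $\HOL$
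to $\HOLpm$, by induction on their size.

This note shows that the semantic argument for the second part makes the
other two unnecessary. If a sequent without the symbols $H_T$ has no cut
free proof in {\em one} of the two theories, we refute it in a model of
{\em both}. The whole theorem then follows by soundness. We assume no
completeness, Skolemization or cut elimination theorem, and the only
induction on proofs is the one that establishes soundness. The argument
uses the axiom of choice and does not describe a transformation of proofs.

The method is classical. Our saturated pairs are the complements of
Sch\"utte's semi-valuations \cite{Schutte}, and our domains are the
V-complexes of Takahashi \cite{Takahashi} and Prawitz \cite{Prawitz}, in
the form given by Andrews \cite{Andrews}; see also \cite{BrownSmolka}.
Semantic cut elimination in Deduction modulo has been developed by Hermant
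\cite{Hermant} and by Dowek and Hermant \cite{DowekHermant}. What we add
is that this construction can treat both theories at once, provided the
two roles of $H_T$ are kept apart. In the syntax, the term $H_T(t)$ is
just one instance of a quantifier among others. In the model, $H_T$ is a
choice function, as in the usual semantic proof of Skolem's theorem. No
relation between the two is needed.

\section{Polarized deduction modulo}

We recall the calculus of \cite{clausal}. Languages are many-sorted and
countable, with a countable infinity of variables of each sort.
Propositions are taken up to renaming of bound variables, and the two
sides of a sequent are finite multisets.

\begin{definition}[Polarized rewriting]
A {\em polarized rewrite system} $\cR$ consists of a set $\cE$ of
equations between terms and of two sets $\cR_-$ and $\cR_+$ of rules
$P \lra A$, with $P$ atomic. Let $=_{\cE}$ be the congruence generated by
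the instances of the equations. The relations $\ra_-$ and $\ra_+$ are the
least ones such that, for each sign $s$,
\begin{itemize}
\item replacing an argument of an atomic proposition by an
$=_{\cE}$-equal term is a $\ra_s$ step,
\item $\sigma P \ra_s \sigma A$ for each rule $P \lra A$ of $\cR_s$ and
each substitution $\sigma$,
\item a step in an immediate subproposition is a step of the whole
proposition, of the opposite sign under $\neg$ and on the left of
$\Rightarrow$, and of the same sign elsewhere.
\end{itemize}
Proofs {\em modulo $\cR$} are built, in the language of $\cR$, with the
rules of Fig.~\ref{rules}.
\end{definition}

\begin{figure}[t]
\centering\footnotesize
$\begin{array}{c}
\dfrac{}{A \vdash B}~\mbox{axiom: } A \redn P,~B \redp P,~P \mbox{ atomic}
\\[4mm]
\dfrac{\Gamma, B \vdash \Delta \quad \Gamma \vdash C, \Delta}
      {\Gamma \vdash \Delta}~\mbox{cut: } A \redn B,~A \redp C
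\end{array}$

\vspace{3mm}
$\begin{array}{l@{\quad}l}
\dfrac{\Gamma, B, C \vdash \Delta}{\Gamma, A \vdash \Delta}~
  A \redn B,~A \redn C &
\dfrac{\Gamma \vdash B, C, \Delta}{\Gamma \vdash A, \Delta}~
  A \redp B,~A \redp C \\[4mm]
\dfrac{\Gamma \vdash \Delta}{\Gamma, A \vdash \Delta} &
\dfrac{\Gamma \vdash \Delta}{\Gamma \vdash A, \Delta} \\[4mm]
\dfrac{}{\Gamma, A \vdash \Delta}~A \redn \bot &
\dfrac{}{\Gamma \vdash A, \Delta}~A \redp \top \\[4mm]
\dfrac{\Gamma \vdash B, \Delta}{\Gamma, A \vdash \Delta}~A \redn \neg B &
\dfrac{\Gamma, B \vdash \Delta}{\Gamma \vdash A, \Delta}~A \redp \neg B
  \\[4mm]
\dfrac{\Gamma, B, C \vdash \Delta}{\Gamma, A \vdash \Delta}~
  A \redn B \wedge C &
\dfrac{\Gamma \vdash B, \Delta \quad \Gamma \vdash C, \Delta}
      {\Gamma \vdash A, \Delta}~A \redp B \wedge C \\[4mm]
\dfrac{\Gamma, B \vdash \Delta \quad \Gamma, C \vdash \Delta}
      {\Gamma, A \vdash \Delta}~A \redn B \vee C &
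\dfrac{\Gamma \vdash B, C, \Delta}{\Gamma \vdash A, \Delta}~
  A \redp B \vee C \\[4mm]
\dfrac{\Gamma \vdash B, \Delta \quad \Gamma, C \vdash \Delta}
      {\Gamma, A \vdash \Delta}~A \redn B \Rightarrow C &
\dfrac{\Gamma, B \vdash C, \Delta}{\Gamma \vdash A, \Delta}~
  A \redp B \Rightarrow C \\[4mm]
\dfrac{\Gamma, C \vdash \Delta}{\Gamma, A \vdash \Delta}~
  A \redn \forall x\,B,~(t/x)B \redn C &
\dfrac{\Gamma \vdash B, \Delta}{\Gamma \vdash A, \Delta}~
  A \redp \forall x\,B,~x \notin FV(\Gamma\Delta) \\[4mm]
\dfrac{\Gamma, B \vdash \Delta}{\Gamma, A \vdash \Delta}~
  A \redn \exists x\,B,~x \notin FV(\Gamma\Delta) &
\dfrac{\Gamma \vdash C, \Delta}{\Gamma \vdash A, \Delta}~
  A \redp \exists x\,B,~(t/x)B \redp C
\end{array}$
\caption{Axiom and cut, followed by the left and right rules for
contraction, weakening, the connectives and the quantifiers}
\label{rules}
\end{figure}

\begin{definition}[Model]
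A {\em model} of $\cR$ is an ordinary first-order structure, with
non-empty domains and truth values $0 < 1$, such that for every valuation
$\phi$
\begin{itemize}
\item $\sem{t}_\phi = \sem{u}_\phi$ for each equation $t = u$ of $\cE$,
\item $\sem{P}_\phi \leq \sem{A}_\phi$ for each rule $P \lra A$ of $\cR_-$,
\item $\sem{P}_\phi \geq \sem{A}_\phi$ for each rule $P \lra A$ of $\cR_+$.
\end{itemize}
A sequent $\Gamma \vdash \Delta$ is {\em valid} in it if every valuation
gives the value $0$ to some member of $\Gamma$ or the value $1$ to some
member of $\Delta$.
\end{definition}

\begin{proposition}[Soundness]\label{soundness}
A sequent that has a proof modulo $\cR$ is valid in every model of $\cR$.
\end{proposition}

\begin{proof}
By induction on the definition of rewriting, $A \redn B$ implies
$\sem{A}_\phi \leq \sem{B}_\phi$ and $A \redp B$ implies
$\sem{A}_\phi \geq \sem{B}_\phi$, for all $\phi$. So a valid sequent stays
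valid when $B$ is replaced by $A$, on the left in the first case and on
the right in the second. Each rule of Fig.~\ref{rules} is a rule of the
ordinary sequent calculus, preceded or followed by such replacements, and
therefore preserves validity. \qed
\end{proof}

\section{Saturation}

In this section $\cR$ is any polarized rewrite system. The statement
$A \in \cV_i$ below should be read ``$i$ is a possible value of $A$''. A
proposition may have both possible values.

\begin{definition}[Saturated pair]\label{saturated}
A pair $\langle \cV_0, \cV_1 \rangle$ of sets of propositions in the
language of $\cR$ is {\em saturated} for $\cR$ if
\begin{enumerate}
\item[(a)] each atomic proposition belongs to $\cV_0 \cup \cV_1$,
\item[(b)] if $A \redn B$ and $B \in \cV_0$ then $A \in \cV_0$, and
if $A \redp B$ and $B \in \cV_1$ then $A \in \cV_1$,
\item[(c)] the implications of the following table hold.
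\end{enumerate}
\[
\begin{array}{l@{\quad}|@{\quad}l@{\quad}|@{\quad}l}
 & \mbox{is in $\cV_1$ if} & \mbox{is in $\cV_0$ if} \\ \hline
\top & \mbox{always} & \\
\bot & & \mbox{always} \\
\neg A & A \in \cV_0 & A \in \cV_1 \\
A \wedge B & A \in \cV_1 \mbox{ and } B \in \cV_1
           & A \in \cV_0 \mbox{ or } B \in \cV_0 \\
A \vee B & A \in \cV_1 \mbox{ or } B \in \cV_1
         & A \in \cV_0 \mbox{ and } B \in \cV_0 \\
A \Rightarrow B & A \in \cV_0 \mbox{ or } B \in \cV_1
                & A \in \cV_1 \mbox{ and } B \in \cV_0 \\
\forall x\,A & (u/x)A \in \cV_1 \mbox{ for all } u
             & (u/x)A \in \cV_0 \mbox{ for some } u \\
\exists x\,A & (u/x)A \in \cV_1 \mbox{ for some } u
             & (u/x)A \in \cV_0 \mbox{ for all } u
\end{array}
\]
\end{definition}

\begin{proposition}[Saturation]\label{saturation}
If $\Gamma \vdash \Delta$ has no cut free proof modulo $\cR$, there is a
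pair saturated for $\cR$ such that no member of $\Gamma$ is in $\cV_0$ and
no member of $\Delta$ is in $\cV_1$.
\end{proposition}

\begin{proof}
Call a sequent {\em open} if it has no cut free proof. Starting from
$\Gamma \vdash \Delta$, we build an increasing sequence of open sequents
$\Gamma_n \vdash \Delta_n$. Enumerate the pairs made of a proposition $A$
and a side. For each pair in turn, add $A$ to that side if the sequent
remains open. When this adds $\forall x\,B$ on the right or $\exists x\,B$
on the left, also add $(y/x)B$ on the same side, with $y$ fresh. The
result is still open, since the quantifier rule and a contraction lead
from it to the sequent without $(y/x)B$. Let
\begin{align*}
\cV_0 &= \{A \mid \Gamma_n, A \vdash \Delta_n
        \mbox{ has a cut free proof for some } n\},\\
\cV_1 &= \{A \mid \Gamma_n \vdash A, \Delta_n
        \mbox{ has a cut free proof for some } n\}.
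\end{align*}
By weakening, ``for some $n$'' is the same as ``for all large $n$''. We
have
\begin{equation}\label{complement}
A \notin \cV_0 \mbox{ iff $A$ is in some $\Gamma_n$},
\qquad
A \notin \cV_1 \mbox{ iff $A$ is in some $\Delta_n$}.
\end{equation}
Indeed, if $A \notin \cV_1$, then $A$ was added on the right when its turn
came. If $A$ were both in $\cV_1$ and in some $\Delta_n$, a contraction
would give a cut free proof of $\Gamma_m \vdash \Delta_m$ for large $m$.
The left side is symmetric.

The claim on $\Gamma$ and $\Delta$ follows from (\ref{complement}). So
does (a), as an open sequent cannot have the same atomic proposition on
both sides. So do the two ``for all $u$'' entries of the table: if
$\forall x\,B \notin \cV_1$, it was added on the right together with an
instance, which is therefore not in $\cV_1$, and likewise on the left if
$\exists x\,B \notin \cV_0$.

For (b), weaken $\Gamma_n \vdash B, \Delta_n$ to
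$\Gamma_n \vdash B, B, \Delta_n$. If $A \redp B$, the contraction rule
gives $\Gamma_n \vdash A, \Delta_n$. The left side is again symmetric.

Each remaining entry of the table is the rule of its connective or
quantifier, applied for large $n$: the right rule for $\cV_1$ and the left
rule for $\cV_0$, preceded by a weakening in the three entries containing
``or''. \qed
\end{proof}

\section{Simple Type Theory and its clausal presentation}

\begin{definition}[The theories $\HOL$ and $\HOLpm$ \cite{clausal}]
The sorts are generated from $\iota$ and $o$ by the arrow. The language of
$\HOL$ has a predicate symbol $\eps$ of rank $\langle o \rangle$,
application symbols $\alpha_{T,U}$ of rank $\langle T \ra U, T, U \rangle$,
and constants
\[
\begin{array}{c}
K_{T,U} : T \ra U \ra T, \qquad
S_{T,U,V} : (T \ra U \ra V) \ra (T \ra U) \ra T \ra V,\\[1mm]
\dneg : o \ra o, \qquad {\dvee} : o \ra o \ra o, \qquad
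\dfa_T : (T \ra o) \ra o,\\[1mm]
0 : \iota, \qquad \Succ, \Pred : \iota \ra \iota, \qquad
\Null : \iota \ra o.
\end{array}
\]
Application is written by juxtaposition and associates to the left. The
language of $\HOLpm$ has, in addition, unary function symbols $H_T$ of
rank $\langle T \ra o, T \rangle$. Both theories have the equations
\[
(K~x~y) = x, \qquad (S~x~y~z) = (x~z~(y~z)), \qquad (\Pred~(\Succ~x)) = x.
\]
Their rules rewrite the atomic propositions of the first column as follows.
\[
\begin{array}{l@{~~}|@{~~}l@{~~}|@{~~}l@{~~}|@{~~}l}
 & \HOL \mbox{, both signs} & \HOLpm \mbox{, negative}
 & \HOLpm \mbox{, positive} \\ \hline
\eps(\dneg~x) & \neg\eps(x) & \neg\eps(x) & \neg\eps(x) \\
\eps(x \dvee y) & \eps(x) \vee \eps(y) & \eps(x) \vee \eps(y)
  & \neg\neg\eps(x) \\
\eps(x \dvee y) & & & \neg\neg\eps(y) \\
\eps(\dfa_T~x) & \forall y~\eps(x~y) & \forall y~\eps(x~y)
  & \neg\neg\eps(x~H_T(x)) \\
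\eps(\Null~(\Succ~x)) & \bot & \bot & \\
\eps(\Null~0) & \top & & \neg\bot
\end{array}
\]
A term, proposition or sequent is {\em $H$-free} if it contains none of
the symbols $H_T$. A {\em common model} is a structure for the language of
$\HOLpm$ that is a model of both theories.
\end{definition}

As for any first-order Skolem symbol, $H_T(t)$ is a term but $H_T$ alone
is not. The importance of this point is explained in \cite{skolem}.

\begin{proposition}\label{atoms}
A pair saturated for $\HOL$, or for $\HOLpm$, satisfies the following
table, where terms range over the language of that theory.
\[
\begin{array}{l@{\quad}|@{\quad}l@{\quad}|@{\quad}l}
 & \mbox{is in $\cV_1$ if} & \mbox{is in $\cV_0$ if} \\ \hline
\eps(\dneg~t) & \eps(t) \in \cV_0 & \eps(t) \in \cV_1 \\
\eps(t \dvee u) & \eps(t) \in \cV_1 \mbox{ or } \eps(u) \in \cV_1
                & \eps(t) \in \cV_0 \mbox{ and } \eps(u) \in \cV_0 \\
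\eps(\dfa_T~t) & \eps(t~u) \in \cV_1 \mbox{ for all } u
               & \eps(t~u) \in \cV_0 \mbox{ for some } u \\
\eps(\Null~(\Succ~t)) & & \mbox{always} \\
\eps(\Null~0) & \mbox{always} &
\end{array}
\]
\end{proposition}

\begin{proof}
In each case (c) puts the right hand side of a rule in the required set,
and (b) concludes. This is immediate for the rules of $\HOL$, and hence
for those that $\HOLpm$ shares with it. For the other rules of $\HOLpm$,
note that $\neg\bot \in \cV_1$ and that $A \in \cV_1$ implies
$\neg\neg A \in \cV_1$. Take for $A$ the proposition $\eps(t)$ or
$\eps(u)$ in the case of $\dvee$, and the instance $\eps(t~H_T(t))$ in the
case of $\dfa_T$. \qed
\end{proof}

\begin{proposition}[Common model]\label{model}
Let $\langle \cV_0, \cV_1 \rangle$ be saturated for $\cR$, where $\cR$ is
$\HOL$ or $\HOLpm$. There are a common model and a valuation $\phi$ such
that, for every $H$-free proposition $A$, if $\sem{A}_\phi = i$ then
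$A \in \cV_i$.
\end{proposition}

\begin{proof}
{\em The domains.}
We build them from the terms of the language of $\cR$, taken modulo
$=_{\cE}$. By (b), whether $\eps(t) \in \cV_i$ depends only on the class
of $t$. By induction on $T$, we define a set $D_T$ and, for each
$a \in D_T$, a term $|a|$ of sort $T$:
\begin{align*}
D_\iota &= \{t \mid t \mbox{ of sort } \iota\},\\
D_o &= \{\langle t, i \rangle \mid \eps(t) \in \cV_i\},\\
D_{T \ra U} &= \{\langle t, f \rangle \mid f : D_T \ra D_U \mbox{ and }
   |f(b)| = (t~|b|) \mbox{ for all } b \in D_T\},
\end{align*}
where in the last line $t$ has sort $T \ra U$. In all three cases $|a|$ is
$t$, and we say that $a$ lies {\em over} $t$. We interpret $\eps$ by the
function $v(\langle t, i \rangle) = i$ and application by
$\langle t, f \rangle \cdot b = f(b)$, so that $|a \cdot b| = (|a|~|b|)$.

There is an element over every term $t$. This is clear at the sort
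$\iota$, it is (a) at the sort $o$, and at the sort $T \ra U$ the
induction hypothesis lets us choose each $f(b)$ over $(t~|b|)$. In
particular, no domain is empty.

\smallskip\noindent
{\em The symbols.}
Suppose that $g : D_{T_1} \times \dots \times D_{T_n} \ra D_U$ and that
$g(a_1, \dots, a_n)$ always lies over $(t~|a_1| \dots |a_n|)$. Then some
$e$ over $t$ satisfies $e \cdot a_1 \cdots a_n = g(a_1, \dots, a_n)$ for
all arguments. For $n = 0$, take $e = g$. Otherwise take
$e = \langle t, f \rangle$, where $f(a_1)$ is the element over $(t~|a_1|)$
obtained by induction from $g$ with its first argument fixed to $a_1$.

We may thus interpret each constant $k$ by an element $\sem{k}$ over $k$,
by specifying
\[
\begin{array}{r@{~}c@{~}l@{\qquad}r@{~}c@{~}l}
\sem{K} \cdot a \cdot b &=& a &
\sem{0} &=& 0 \\[1mm]
\sem{S} \cdot a \cdot b \cdot c &=& a \cdot c \cdot (b \cdot c) &
\sem{\Succ} \cdot a &=& (\Succ~a) \\[1mm]
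\sem{\dneg} \cdot a &=& \langle (\dneg~|a|),~1 - v(a) \rangle &
\sem{\Pred} \cdot a &=& (\Pred~a) \\[1mm]
\sem{{\dvee}} \cdot a \cdot b &=&
   \langle (|a| \dvee |b|),~\max(v(a), v(b)) \rangle &
\sem{\Null} \cdot a &=& \langle (\Null~a),~i_a \rangle \\[1mm]
\sem{\dfa_T} \cdot a &=&
   \langle (\dfa_T~|a|),~\min_{b \in D_T} v(a \cdot b) \rangle. & & &
\end{array}
\]
Here $i_a = 1$ if $a = 0$, $i_a = 0$ if $a = (\Succ~u)$ for some $u$, and
otherwise $i_a$ is any $i$ such that $\eps(\Null~a) \in \cV_i$. The first
two cases are disjoint. Indeed, $\cE$ holds in the full hierarchy of
functions over $\mathbb{N}$ and $\{0,1\}$, with the usual meaning of
application, $K$, $S$, $0$, $\Succ$ and $\Pred$ and any meaning of the
other symbols, and there $0$ is not a successor.

The right hand sides lie over the required terms, by the equations in the
case of $K$ and $S$. The four pairs belong to $D_o$ by
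Proposition~\ref{atoms}. In detail, for $\dfa_T$: if the minimum is $0$,
then $\eps(|a|~|b|) \in \cV_0$ for some $b$; if it is $1$, then
$\eps(|a|~u) \in \cV_1$ for every term $u$, because some $b$ lies over $u$.

Finally, whichever theory $\cR$ is, we interpret $H_T$ by a function that
maps each $a \in D_{T \ra o}$ to some $b \in D_T$ for which $v(a \cdot b)$
is minimal.

\smallskip\noindent
{\em The rules.}
By these definitions, the three equations hold and the two sides of each
rule of $\HOL$ have the same value. Four rules of $\HOLpm$ remain. The
value of $\eps(x \dvee y)$ is at least that of $\neg\neg\eps(x)$ and that
of $\neg\neg\eps(y)$. The value of $\eps(\Null~0)$ is $1$. The value of
$\eps(\dfa_T~x)$ is that of $\neg\neg\eps(x~H_T(x))$, since $H_T$ attains
the minimum. So we have a common model.

\smallskip\noindent
{\em The values of propositions.}
Say that a valuation $\phi$ lies over a substitution $\sigma$ if $\phi(x)$
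lies over $\sigma x$ for every variable $x$. An $H$-free term $t$ is built
from variables and constants by application, so $\sem{t}_\phi$ then lies
over $\sigma t$. We prove, by induction on the $H$-free proposition $A$,
that for all such $\phi$ and $\sigma$
\[
\sem{A}_\phi = i \quad \mbox{implies} \quad \sigma A \in \cV_i.
\]
If $A$ is $\eps(t)$, then $\sem{t}_\phi = \langle \sigma t, i \rangle$ and
we use the definition of $D_o$. For $\top$, $\bot$ and the connectives we
use (c). If $A$ is $\forall x\,B$, the instances of $\sigma A$ are the
propositions $\sigma[x := u]B$, and $\phi[x := b]$ lies over
$\sigma[x := u]$ whenever $b$ lies over $u$. If $i = 1$, all these
instances are in $\cV_1$, since every $u$ has an element over it. If
$i = 0$, an element $b$ that falsifies $B$ gives an instance in $\cV_0$.
In both cases (c) concludes. The case of $\exists x\,B$ is the same, with
$0$ and $1$ exchanged.

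It remains to take the identity for $\sigma$ and to choose each $\phi(x)$
over $x$. \qed
\end{proof}

We obtain the main result of \cite{clausal}, which is the equivalence of
the first four conditions below.

\begin{proposition}[Equivalence]\label{main}
An $H$-free sequent $\Gamma \vdash \Delta$ has either all or none of the
following properties:
\begin{enumerate}
\item provability in $\HOLpm$,
\item provability in $\HOL$,
\item cut free provability in $\HOL$,
\item cut free provability in $\HOLpm$,
\item validity in all common models.
\end{enumerate}
\end{proposition}

\begin{proof}
Clearly 3 implies 2 and 4 implies 1. By Proposition~\ref{soundness}, each
of 1 and 2 implies 5. Suppose that 3 or 4 fails. Apply
Proposition~\ref{saturation} to the theory concerned, and
Proposition~\ref{model} to the resulting pair. The members of $\Gamma$ are
not in $\cV_0$, so they have the value $1$ under $\phi$. The members of
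$\Delta$ are not in $\cV_1$, so they have the value $0$. Hence 5 fails.
\qed
\end{proof}

Only the sequent has to be $H$-free: its proofs in $\HOLpm$ may use the
symbols $H_T$ anywhere. The hypothesis serves at a single point, to ensure
that $\sem{t}_\phi$ lies over $\sigma t$, for the element that the model
chooses for $H_T$ at $a$ need not lie over the term $H_T(|a|)$. It cannot
be removed: as observed in \cite{clausal}, the sequent
$\eps(x~H_T(x)) \vdash \forall y~\eps(x~y)$ is provable in $\HOLpm$, but
only with a cut.

\begin{thebibliography}{99}

\bibitem{Andrews}
P.B. Andrews, Resolution in type theory, {\em The Journal of Symbolic
Logic}, 36, 3, 1971, pp. 414--432.

\bibitem{BrownSmolka}
C.E. Brown and G. Smolka, Analytic tableaux for simple type theory and its
first-order fragment, {\em Logical Methods in Computer Science}, 6, 2,
2010. arXiv:1004.1947.

\bibitem{stacs}
G. Dowek, What is a theory?, {\em Symposium on Theoretical Aspects of
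Computer Science}, Lecture Notes in Computer Science 2285, Springer, 2002,
pp. 50--64.

\bibitem{clausal}
G. Dowek, Simple Type Theory as a clausal theory, arXiv:2304.13319, 2023.

\bibitem{skolem}
G. Dowek, Skolemization in Simple Type Theory: the logical and the
theoretical points of view, arXiv:2305.03322.

\bibitem{DHK}
G. Dowek, Th. Hardin, and C. Kirchner, HOL-$\lambda\sigma$: an intentional
first-order expression of higher-order logic, {\em Mathematical Structures
in Computer Science}, 11, 2001.

\bibitem{DowekHermant}
G. Dowek and O. Hermant, A simple proof that super-consistency implies cut
elimination, {\em Notre Dame Journal of Formal Logic}, 53, 4, 2012,
pp. 439--456.

\bibitem{Hermant}
O. Hermant, Completeness of cut-free sequent calculus modulo, manuscript,\\
{\tt https://www.lix.polytechnique.fr/\~{}hermant/ModuloCut.pdf}.

\bibitem{Prawitz}
D. Prawitz, Hauptsatz for higher order logic, {\em The Journal of Symbolic
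Logic}, 33, 1968, pp. 452--457.

\bibitem{Schutte}
K. Sch\"utte, Syntactical and semantical properties of simple type theory,
{\em The Journal of Symbolic Logic}, 25, 1960, pp. 305--326.

\bibitem{Takahashi}
M. Takahashi, A proof of cut-elimination theorem in simple type-theory,
{\em Journal of the Mathematical Society of Japan}, 19, 1967, pp. 399--410.

\end{thebibliography}
\end{document}
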